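\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\CTMI}{\mathrm{CTMI}}
\newcommand{\gm}{\gamma_{\max}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\XR}{X^{\mathbf{R}}}

\title{A Chain-Rule Proof of Skeleton Recovery\\ for Summary Causal Graphs in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns \texttt{PCTMI}, the algorithm of Assaad, Devijver and Gaussier for learning a summary causal graph from time series. Their main theorem states that, with perfect tests, the algorithm finds the true skeleton. We prove it with two applications of the chain rule for mutual information. The proof needs neither d-separation nor any earlier result on causal discovery. The original paper gives two different values for the maximal window size. We use the one from its proof, and we show that the algorithm can fail with any smaller value.
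\end{abstract}

\section{Introduction}

The causal structure of time series $X^1,\ldots,X^d$ can be described at two scales. The \emph{full-time causal graph} has one vertex for each variable $X^p_t$, which we call an \emph{instant}, and an arrow from each instant to each of its direct effects. The second description forgets time.

\begin{Definition}[Summary causal graph \cite{survey}]
The \emph{summary causal graph} $\G$ has vertices $X^1,\ldots,X^d$. For $p\ne q$, it has an edge $X^p\to X^q$ when some arrow goes from an instant of $X^p$ to an instant of $X^q$. Its \emph{skeleton} is the underlying undirected graph. Self-loops are left out.
\end{Definition}

Assaad, Devijver and Gaussier \cite{ADG} learn $\G$ by running the PC algorithm \cite{SGS} with a dependence measure of their own, the causal temporal mutual information (CTMI). Their main result \cite[Theorem~1]{ADG} is that perfect conditional independence information leads to the skeleton of $\G$. This is not immediate from the theory of PC, because CTMI looks at a single pair of finite windows, selected before any other series is conditioned on.

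This note makes two contributions:
\begin{itemize}
\item We give a two-paragraph proof of the theorem from the definitions. One use of the chain rule shows that true edges are kept, and a second shows that all other edges are removed.
\item We determine exactly which window sizes the theorem requires. This is needed to fix its statement: in \cite{ADG}, the maximal window size is $\gm+1$ in Definition~3 but $2\gm+1$ in the proof of the theorem, $\gm$ being the maximal lag. With the first value, the CTMI procedure can return a wrong skeleton.
\end{itemize}

Section~\ref{sec:rw} reviews earlier arguments and Section~\ref{sec:measures} fixes the setting. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:examples} contains counterexamples, on which the proof does not depend, and Section~\ref{sec:concl} discusses the scope of the result.

\section{Related Work}\label{sec:rw}

The published proof \cite{ADG} argues that conditional CTMI vanishes exactly when the entire series are conditionally independent, and then reasons as for PC. This equivalence does not hold (Example~\ref{ex:collider}), and we make no use of it. The first arXiv version \cite{v1} has a different sketch. It remarks that maximality should force the optimal windows to contain the causally related instants, and it mentions the chain rule. The first half of our proof is a rigorous form of that remark. We know of no earlier complete proof for the procedure based on CTMI.

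When the tests bear on entire series, a proof can be assembled from the theory of groups of variables. One transfers d-separation between the two scales \cite{Anand}, deduces that the Markov property transfers, adds the transfer of adjacency faithfulness \cite[Theorems~2 and~3, Lemma~9]{Wahl}, and invokes the correctness of PC. This route does not deal with optimized windows. Our argument avoids the analysis of paths and treats both kinds of test.

The overall plan is the classical one for PC \cite{SGS}: true edges survive, so the parents of a vertex are eventually tried as a conditioning set. Ramsey, Spirtes and Zhang \cite{Ramsey} isolated adjacency faithfulness as the part of faithfulness that this plan needs. Applying the local Markov condition to one vertex after another is also standard \cite{Lauritzen}, and conditioning on the parents of an instant underlies \texttt{oCSE} \cite{Sun} and \texttt{PCMCI} \cite{Runge}.

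\section{Information Measures on Windows}\label{sec:measures}

Time runs over an interval of integers, finite or not. For disjoint finite sets of instants, $I(A;B\mid Z)$ denotes conditional mutual information, and commas denote unions. These quantities are taken to be finite, as is implicit in \cite{ADG}, where they are differences of entropies. We use only that $I$ is symmetric and nonnegative, vanishes exactly under conditional independence, and obeys the chain rule
\[
I(A,A';B\mid Z)=I(A;B\mid Z)+I(A';B\mid A,Z).
\]
In particular, enlarging $A$ or $B$ cannot decrease $I(A;B\mid Z)$.

\subsection{Assumptions}

The standing assumptions of \cite{ADG}, which include the absence of hidden common causes, are used in the following form.
\begin{itemize}
\item[(A1)] \emph{Structure.} Arrows repeat throughout time. Arrows between different series have lags in $\{0,\ldots,\gm\}$. The only possible parent of $X^q_t$ in its own series is $X^q_{t-1}$. The graph $\G$ is acyclic.
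\item[(A2)] \emph{Causal Markov condition.} Given its parents, an instant $v$ is independent of its non-descendants. Thus $I(A;v\mid Z)=0$ if $Z$ contains the parents of $v$ and $A\cup Z$ contains no descendant of $v$.
\item[(A3)] \emph{Adjacency faithfulness.} If an arrow joins the instants $u$ and $v$, then $I(u;v\mid Z)>0$ for every finite set $Z$ of other instants.
\end{itemize}
Assumption (A3) is weaker than faithfulness. Both (A2) and (A3) refer to the full-time graph, as in Example~2 and the proof of Property~2 of \cite{ADG}.

\subsection{Causal Temporal Mutual Information}

A \emph{window} of size $\lambda$ is a set of $\lambda$ consecutive instants of one series. Fix a reference time $t$ and a maximal size $\lm$. All windows lie in a finite observation period, which contains $[t-2\gm-1,\,t+\gm+\lm]$.

\begin{Definition}[Optimal windows {\cite[Definitions~3 and~4]{ADG}}]
Consider a window $A$ of $X^p$ starting at $t$ and a window $B$ of $X^q$ starting at $t+\gamma$, both of size at most $\lm$, with $|\gamma|\le\gm$. Their \emph{past} is $P=\{X^p_{t-1},X^q_{t+\gamma-1}\}$. The \emph{optimal windows} $\bar A,\bar B$ are a pair that maximizes $I(A;B\mid P)$.
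\end{Definition}

Ties may be broken by the rule of \cite{ADG} or by any other.

\begin{Definition}[Conditional CTMI {\cite[Definition~7]{ADG}}]\label{def:cond}
Let $P$ be the past of $\bar A,\bar B$. For a set $\XR$ of other series, possibly empty,
\[
\CTMI(X^p;X^q\mid\XR)=\min_W I(\bar A;\bar B\mid P,W).
\]
Here $W$ consists of one \emph{conditioning window} for each series in $\XR$, starting at or before the later of the starting times of $\bar A$ and $\bar B$.
\end{Definition}

As in \cite[Definition~7]{ADG}, only the starting times of the conditioning windows are restricted. The proof will use sizes up to $\lm+\gm$.

\section{Causal Discovery with Perfect Tests}\label{sec:proof}

\subsection{Skeleton Construction}

The procedure of \cite[Section~4.1.1]{ADG} begins with the complete undirected graph on the series. It runs rounds $n=0,1,\ldots$ for as long as some vertex has more than $n$ neighbors. Round $n$ considers each ordered adjacent pair $(X^p,X^q)$ and each set $\XR$ of $n$ neighbors of $X^q$ other than $X^p$. It removes the edge $X^p-X^q$ if $\CTMI(X^p;X^q\mid\XR)=0$. The tests of a round may be run in any order, and a test is skipped if $X^p$ or a member of $\XR$ is no longer a neighbor of $X^q$. \emph{Perfect information} means that all mutual informations are those of the true distribution, so that no test errs.

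\begin{Theorem}[{\cite[Theorem~1]{ADG}}]\label{thm:main}
Assume (A1)--(A3), and let $\lm$ be $2\gm+1$ or larger. With perfect information, the procedure returns the skeleton of $\G$.
\end{Theorem}

\begin{proof}
\emph{Edges of $\G$ are kept.} Let $X^p$ and $X^q$ be adjacent in $\G$. Extend $\bar A,\bar B$ forward in time to windows $A,B$ of size $\lm$, which have the same past $P$. If $s$ is the later of their starting times, both cover $[s,s+\gm]$, so an arrow joins some $u\in A$ and $v\in B$. If $u\notin\bar A$, the chain rule and (A3) give
\begin{align*}
I(A;B\mid P)&=I(A\setminus u;B\mid P)+I(u;B\mid A\setminus u,P)\\
&\ge I(\bar A;\bar B\mid P)+I(u;v\mid A\setminus u,P)>I(\bar A;\bar B\mid P),
\end{align*}
contradicting optimality. Hence $u\in\bar A$, and likewise $v\in\bar B$. No test removes the edge, because for every $W$, by (A3),
\begin{equation}\label{eq:keep}
I(\bar A;\bar B\mid P,W)\ge I(u;v\mid P,W)>0.
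\end{equation}

\emph{Other edges are removed.} Let $X^p$ and $X^q$ be nonadjacent in $\G$. By acyclicity, we may name them so that $X^p$ is not a descendant of $X^q$. Let $\XR$ be the parents of $X^q$, and let $W$ cover these series from $\gm$ steps before the start of $\bar B$ to the end of $\bar B$. Writing $\bar B_{<v}$ for the instants of $\bar B$ before $v$, the chain rule gives
\begin{equation}\label{eq:remove}
I(\bar A;\bar B\mid P,W)=\sum_{v\in\bar B}I(\bar A;v\mid \bar B_{<v},P,W)=0.
\end{equation}
Each term vanishes by (A2): it conditions on all parents of $v$, and $v$ has no descendant in $X^p$, in $\XR$, or earlier in $X^q$. Thus $\CTMI(X^p;X^q\mid\XR)=0$. By the first part, the members of $\XR$ remain neighbors of $X^q$, so the edge is removed in round $|\mathbf R|$ at the latest.
\end{proof}

\subsection{Extension to Tests on Entire Series}

The hypothesis of \cite[Theorem~1]{ADG} can also be read as supplying an oracle that answers each test by saying whether the entire series $X^p$ and $X^q$ are independent given $\XR$. Window sizes then play no role, and the same proof applies.

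\begin{Corollary}\label{cor:whole}
With this oracle, the procedure returns the skeleton of $\G$ in each of the following cases:
\begin{itemize}
\item[(i)] time runs over a finite interval and (A1)--(A3) hold;
\item[(ii)] $\G$ is acyclic, and the Markov and faithfulness conditions hold for $\G$ itself, with entire series as variables.
\end{itemize}
\end{Corollary}

\begin{proof}
As above, two facts suffice. Adjacent series are dependent given any $\XR$, and a series is independent of any nonadjacent non-descendant given its parents. In case (i), these are \eqref{eq:keep} and \eqref{eq:remove} with $\bar A=X^p$, $\bar B=X^q$, $P=\emptyset$ and $W=\XR$. In case (ii), they are instances of the hypotheses.
\end{proof}

\subsection{Extension to Different Sampling Rates}

Suppose that each series is observed on its own grid of integer times, and that (A1)--(A3) hold for the graph on the observed instants with two changes. The previous observation of $X^q$ takes the place of $X^q_{t-1}$, in (A1) and in the past $P$, and the grids and arrows repeat with a period $T$.

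Theorem~\ref{thm:main} then holds for $\lm\ge2\gm+T$. In the first part of the proof, $A$ and $B$ contain all observations of their series in $[s,s+\gm+T-1]$, and hence the two ends of an arrow. In the second part, each window of $W$ starts at the last observation made at least $\gm$ steps before the start of $\bar B$. Nothing else changes.

\section{Counterexamples}\label{sec:examples}

We return to equal sampling rates. The first example shows why the proof cannot pass through an equivalence between the two kinds of test.

\begin{Example}\label{ex:collider}
Take a faithful model with summary graph $X^p\to X^r\leftarrow X^q$. Equation~\eqref{eq:remove} holds when $W$ is empty. It also holds when $W$ is one instant of $X^r$ earlier than both optimal windows, since that instant does not descend from $\bar B$. Hence $\CTMI(X^p;X^q\mid\XR)=0$ for every $\XR$. Yet the series $X^p$ and $X^q$ are dependent given their common effect $X^r$.
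\end{Example}

We now show that the window sizes used in Theorem~\ref{thm:main} cannot be reduced.

\begin{Property}\label{prop:sharp}
Let $\gm\ge1$, and limit conditioning windows to size at most $\mu$, where $\mu$ may be infinite. If $\mu<\lm+\gm$ or $\lm\le2\gm$, there is a stationary Gaussian model on three series, satisfying (A1)--(A3), for which the procedure returns a wrong skeleton under perfect information.
\end{Property}

\begin{proof}
Write $g=\gm$ and $L=\lm$. We use three series $X^p,X^q,X^r$, each with its self-arrows, and an acyclic summary graph specified below. Each instant is a linear combination of its parents plus an independent standard Gaussian noise. The coefficients are constant in time, and those of the self-arrows lie in $(-1,1)$. The stationary solution satisfies (A1) and (A2). Its finite covariance matrices are nonsingular and analytic in the coefficients.

\emph{Generic dependence.} For almost all coefficients, the following holds for all finite $Z$ and all $u,v\notin Z$:
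\begin{itemize}
\item[$(*)$] $I(u;v\mid Z)>0$ if an arrow joins $u$ and $v$, or if $u\in X^p$ and $v\in X^q$ have a common parent in $X^r$ that is not in $Z$.
\end{itemize}
There are countably many triples $(u,v,Z)$, so it suffices to check that each analytic function $\mathrm{Cov}(u,v\mid Z)$ is not identically zero. Set the coefficients of the one or two arrows concerned to $1/2$ and all others to $0$. Then $u$ and $v$ are consecutive terms of an isolated first-order autoregression, or they lie in an isolated pair or fork disjoint from $Z$. In each case their conditional covariance is nonzero. Note that $(*)$ includes (A3).

\emph{Optimal windows.} Fix $\delta\in\{0,g\}$. Give coefficient $1$ to $X^r_s\to X^p_s$ and $X^r_s\to X^q_{s+\delta}$, and coefficient $0$ to all other arrows. The pairs $(X^p_s,X^q_{s+\delta})$ are then independent, each with the same mutual information $c>0$. So $I(A;B\mid P)$ is $c$ times the number of pairs contained in $A\cup B$, and its unique maximizer has lag $\delta$ and both sizes equal to $L$. By continuity, this remains the unique maximizer for nearby coefficients. Choose nearby nonzero coefficients that satisfy $(*)$.

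\emph{Case $\mu<L+g$.} Take $\delta=0$, and let $X^r$ cause each of $X^p$ and $X^q$ at lags $0$ and $g$. Both optimal windows cover $[t,t+L-1]$. Each of $X^r_{t-g}$ and $X^r_{t+L-1}$ has a child in $\bar A$ and a child in $\bar B$, and no conditioning window contains both. By $(*)$, $I(\bar A;\bar B\mid P,W)>0$ for every allowed $W$. The false edge $X^p-X^q$ is therefore kept.

\emph{Case $\mu\ge L+g$ and $L\le2g$.} Take $\delta=g$, with the arrows
\[
X^r_s\to X^p_s,\qquad X^r_s\to X^q_{s+g},\qquad X^q_s\to X^p_{s+g}.
\]
The window $\bar B$ starts at $t+g$, so its descendants in $X^p$ start at $t+2g$, after the end of $\bar A$. Hence \eqref{eq:remove} holds with $\XR=\{X^r\}$, and $\CTMI(X^p;X^q\mid X^r)=0$. The procedure removes $X^p-X^q$ unless it has already removed $X^r-X^q$. Both are true edges.
\end{proof}

The same two failures occur under full faithfulness if the coefficients may vary slightly with time. Restrict time to a finite interval, and perturb each coefficient and each noise variance separately. For a linear Gaussian model on a finite directed acyclic graph, the unfaithful parameter values form a Lebesgue null set \cite[Theorem~3.2]{SGS}. This replaces the proof of $(*)$, and the rest is unchanged.

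\section{Discussion and Conclusions}\label{sec:concl}

The skeleton theorem of \cite{ADG} rests on two consequences of the chain rule. The optimal windows of adjacent series contain both ends of an arrow, and a window is independent of any non-descendant series given its previous instant and long enough windows of its parents.

For $\gm\ge1$, Theorem~\ref{thm:main} and Property~\ref{prop:sharp} show that the CTMI procedure is correct for all models satisfying (A1)--(A3) exactly when $\lm\ge2\gm+1$ and conditioning windows of size $\lm+\gm$ are allowed. The guarantee is thus lost if one takes $\lm=\gm+1$, or if one applies the bound $\lm$ to the conditioning windows as well. These results concern the skeleton under perfect information. We make no claim about the orientation rules, hidden common causes or finite samples.

\end{document}
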